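# Completeness of Regular Constraint Propagation on Orderable Constraints by Back Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular constraint propagation (RCP) solves string constraints by taking images and preimages of regular languages under the functions in a formula. Hague, Jeż, Lin, Markgraf and Rümmer proved that RCP is sound and complete for *orderable* constraints. We give a simpler proof, in which an arbitrary choice of words at an open leaf of the proof tree is corrected to a solution in one pass to the root. The argument needs no elimination lemmas and treats forward and backward propagation as one case. It also shows that every fair schedule of exact propagation steps refutes an unsatisfiable orderable constraint. We add short proofs of two companion results of Hague et al. First, for concatenation and rational functions, orderable means the same as chain-free. Second, their system of RCP, Cut and Nielsen's rule fails to refute some unsatisfiable word equation with regular constraints.

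## 1 Introduction

Reasoning about programs that manipulate strings leads to formulas that combine string functions with membership in regular languages. Satisfiability of such formulas is undecidable in general, so string solvers offer guarantees only on fragments. A simple solving method is to keep a regular language of candidate values for each variable, and to narrow these languages by pushing them through the equations. This is *regular constraint propagation* (RCP).

Backward propagation is complete for straight-line constraints [5, 6], and forward propagation is complete for tree-shaped concatenation constraints [12]. A related refinement procedure is complete for chain-free word equations [3]. Hague et al. [9] allow both directions and general string functions. Their main theorem says that RCP is sound and complete for the *orderable* fragment. This fragment has no length constraints. It contains the straight-line constraints and the chain-free constraints [1] over concatenation and rational functions.

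Their proof simulates the removal of equations in a calculus that never removes any. It uses an equisatisfiability lemma for each direction and a marking of equations that is kept identical on all open branches. Two invariants are then checked rule by rule. As the authors note, this does not directly produce a solution.

**Contributions.** Our **first contribution** is a direct proof of the main theorem (Theorem 4.2). An orderable system is triangular, so it can be solved by back substitution along a single open branch. The two lemmas, the reduced formulas, the coordination of branches and the case distinction all disappear. Back substitution is a classical idea in constraint satisfaction (see Section 6); the point here is that it applies to RCP proof trees as they stand. Since the proof ignores what else happens in the tree, it also gives completeness of every fair schedule on orderable constraints (Corollary 4.4).

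Our **second contribution** is a short derivation of the results of [9] on straight-line and chain-free constraints from one criterion for orderability. Our **third contribution** is a short proof of the lower bound of [9], using one idempotent in a finite monoid. We rely only on textbook facts about regular languages and rational transductions, and on König's lemma.

**Organization.** Section 2 shows the argument on an example, and Section 3 recalls the proof system. Section 4 proves the main theorem and its consequences. Section 5 gives the lower bound. Section 6 discusses related work, and Section 7 concludes.

## 2 Motivating Example

Consider

$$y=zu\ \land\ y=xx\ \land\ z\in a^+\ \land\ u\in ba^+b .$$

Propagating forwards through $y=zu$ gives $y\in a^+ba^+b$. Propagating backwards through $y=xx$ then gives several branches, one of which has $x\in a^+b$.

Choose any words from these four languages, say $x=aab$, $y=abab$, $z=a$ and $u=bab$. Now revisit the two steps in reverse order.

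1. The backward step guarantees that $xx$ is an allowed value of $y$. Set $y:=aabaab$.
2. The forward step guarantees that every allowed value of $y$ splits into allowed values of $z$ and $u$. Set $z:=aa$ and $u:=baab$.

The second correction preserves the first, because $z$ and $u$ do not occur in $y=xx$. So we have a solution. The general proof is the same.

## 3 The Propagation Proof System

### 3.1 String Constraints

Fix a finite alphabet $\Sigma$. A *string constraint*, or *sequent*, is a finite conjunction of *regular constraints* $x\in L$ and *equations* $x=f(y_1,\dots,y_k)$. The variables of an equation need not be distinct, and each of its $k+1$ places counts as an *occurrence*. Equality with a constant is written as a regular constraint, so $k\ge1$; only Lemma 4.5 uses this convention. All arguments also apply when $f$ is partial or a relation.

The *domain* of $x$ in a sequent $\Gamma$ is the intersection of the regular constraints on $x$, with $x\in\Sigma^*$ as the default. An assignment *fits* $\Gamma$ if it gives each variable a value in its domain. It is a *solution* if it also satisfies the equations.

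A function $f$ is *forwardable* if $f(L_1,\dots,L_k)$ is effectively regular for all regular $L_1,\dots,L_k$. It is *backwardable* if, for every regular $L$, the preimage $f^{-1}(L)$ is effectively a finite union of products of regular languages.

### 3.2 The Rules

The four rules of [9], which come from [6], produce the children of a sequent.

- **Close.** If some domain is empty, end the branch.
- **Intersect.** Replace several regular constraints on one variable by their intersection.
- **Fwd-Prop.** Given $x=f(y_1,\dots,y_k)$ and $y_1\in L_1,\dots,y_k\in L_k$, add the regular constraint $x\in f(L_1,\dots,L_k)$.
- **Bwd-Prop.** Given $x=f(y_1,\dots,y_k)$ and $x\in L$, write $f^{-1}(L)$ as a finite union $\bigcup_j L^j_1\times\dots\times L^j_k$ of products of regular languages. The $j$-th child adds $y_1\in L^j_1,\dots,y_k\in L^j_k$.

A finite proof tree is *closed* if every branch ends with a rule application that has no children.

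The two propagation rules have a common description. Call the variables on the side that a rule reads its *sources* $\bar s$, and those on the other side its *targets* $\bar t$. Thus the sources are $y_1,\dots,y_k$ for Fwd-Prop and $x$ for Bwd-Prop. Write the equation as $\phi(\bar s,\bar t)$, and let $S$ be the product of the languages that are read. Both rules express

$$I=\{\bar v : \phi(\bar u,\bar v)\text{ holds for some }\bar u\in S\} \tag{1}$$

as a finite union of products, and each child confines $\bar t$ to one of these products.

**Lemma 3.1 (Soundness [6]).** *The root of a closed proof tree is unsatisfiable.*

*Proof.* Let $\nu$ be a solution of a sequent. Close does not apply, and Intersect preserves $\nu$. For a propagation rule, $\nu(\bar s)$ witnesses $\nu(\bar t)\in I$, so $\nu$ is a solution of some child. A solution of the root can therefore be followed to an open leaf. ∎

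## 4 Completeness and Decidability

A *step* is an equation together with a direction. It is *available* if the function is forwardable or backwardable, as the direction requires. To *perform* a step, use Intersect to leave one regular constraint per variable, and then apply the corresponding propagation rule. The set $S$ in (1) is then the product of the domains of the sources.

### 4.1 Orderable Constraints

The *Marking Algorithm* of [9] starts with the set $R$ of all equations and with no marked variables. It repeats the following round, and stops after a round that marks nothing new.

1. Mark every variable that has exactly one occurrence in $R$.
2. For each equation in $R$ that has an available step whose sources are all marked, record that step and delete the equation from $R$. If both directions qualify, take the backward one.

**Definition 4.1 ([9]).** A constraint is *orderable* if the algorithm ends with $R=\emptyset$. The recorded steps $\sigma_1,\dots,\sigma_n$ form its *flow sequence*.

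Let $\phi_i$ be the equation of $\sigma_i$. When $\sigma_i$ is recorded, $R=\{\phi_i,\dots,\phi_n\}$. Since $R$ only shrinks, a marked variable has at most one occurrence in it. Hence the flow sequence is *triangular*:

$$\text{each source of }\sigma_i\text{ has exactly one occurrence in }\phi_i,\dots,\phi_n. \tag{T}$$

**Theorem 4.2 ([9, Theorem 4.2]).** *Let $\psi$ be orderable. Starting from $\psi$, perform the steps of its flow sequence in order on every branch, and apply Close whenever possible. The resulting finite tree is closed if and only if $\psi$ is unsatisfiable.*

The tree can be computed, so we obtain the following.

**Corollary 4.3.** *Satisfiability of orderable constraints is decidable, and the four rules refute every unsatisfiable one.*

*Proof of Theorem 4.2.* If the tree is closed, Lemma 3.1 applies. Otherwise take an open branch $\psi=\Gamma_0,\Gamma_1,\dots,\Gamma_n$, where $\Gamma_i$ arises by performing $\sigma_i$ at $\Gamma_{i-1}$. No domain of $\Gamma_n$ is empty, so some assignment $\nu$ fits $\Gamma_n$. We correct $\nu$ for $i=n,\dots,1$.

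Suppose that $\nu$ fits $\Gamma_i$ and satisfies $\phi_{i+1},\dots,\phi_n$. Let $\bar s$ and $\bar t$ be the sources and targets of $\sigma_i$. Since $\nu$ fits $\Gamma_i$, it fits $\Gamma_{i-1}$ and has $\nu(\bar t)\in I$. By (1), there are words $\bar u$ in the $\Gamma_{i-1}$-domains of $\bar s$ such that $\phi_i(\bar u,\nu(\bar t))$ holds. Overwrite $\nu(\bar s)$ with $\bar u$. By (T), the sources are distinct, and none of them occurs in $\bar t$ or in a later equation. So the new $\nu$ is well defined, fits $\Gamma_{i-1}$, and satisfies $\phi_i,\dots,\phi_n$.

At the end, $\nu$ fits $\psi$ and satisfies all its equations. ∎

This completes the proof of the main theorem. The same argument shows that a solver does not need to know the flow sequence. Call a proof search *fair* if it

- applies Close as soon as possible,
- eventually expands every open leaf, and
- performs every available step infinitely often on every infinite branch.

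**Corollary 4.4.** *On an unsatisfiable orderable constraint, every fair search ends with a closed tree.*

*Proof.* Otherwise the search builds an infinite, finitely branching tree, which has an infinite branch by König's lemma. No domain on this branch is empty, and the steps performed on it contain $\sigma_1,\dots,\sigma_n$ as a subsequence. Carry out the corrections above at these $n$ steps. At any other rule application leave $\nu$ unchanged, since an assignment that fits a child also fits its parent. This yields a solution, a contradiction. ∎

### 4.2 Straight-Line Constraints Have No Core

To compare fragments, we identify the obstruction to orderability. A nonempty set $C$ of equations is a *core* if every available step of an equation in $C$ has a source that occurs at least twice in $C$.

**Lemma 4.5.** *A constraint is orderable if and only if no subset of its equations is a core.*

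*Proof.* Given a flow sequence and a nonempty set $C$ of equations, take the first step whose equation is in $C$. By (T), its sources occur only once in $C$, so $C$ is not a core.

Conversely, suppose that the algorithm stops with $R\ne\emptyset$. Whether an equation is deleted depends only on the marks, and deletion needs at least one mark. So the last round, which marks nothing new, also deletes nothing. Thus every variable that occurs once in $R$ is marked, yet no equation of $R$ can be deleted. Hence $R$ is a core. ∎

A constraint is *straight-line* [5] if its equations can be listed as $x_i=f_i(\bar y_i)$ for $i=1,\dots,n$, where each $f_i$ is backwardable and $x_i$ occurs neither in $\bar y_i$ nor in an earlier equation.

**Corollary 4.6 ([9]).** *Straight-line constraints are orderable. Close, Intersect and Bwd-Prop suffice to refute the unsatisfiable ones.*

*Proof.* In any nonempty set of these equations, the left-hand variable of the last one occurs only once, so there is no core. Moreover, the backward steps in reverse order are available and satisfy (T), which is all that the proof of Theorem 4.2 uses. ∎

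### 4.3 Chains Correspond to Cores

Now consider equations $t=\mathcal T(t')$, where $t$ and $t'$ are concatenations of variables and constants, and $\mathcal T$ is a rational function, possibly the identity. The *splitting graph* [1] has the occurrences of variables as its nodes. It has an edge $p\to q$ if the side opposite $p$ contains an occurrence $p'\ne q$ of the same variable as $q$. A constraint is *chain-free* if this graph has no cycle.

We may assume that every side contains a variable. Indeed, a constant side can be replaced by a fresh variable with a singleton domain, and this changes no cycle.

The *normal form* replaces each equation $t=\mathcal T(t')$ by the triple

$$u=t,\qquad u=\mathcal T(v),\qquad v=t',$$

with fresh variables $u$ and $v$. A term is read as a function with one argument per occurrence of a variable.

All steps of the normal form are available. Rational transductions effectively preserve regularity under images and preimages [2, Chapter III]. For a term, an image is a concatenation of regular languages. The preimage of $L$ splits into products according to the states that a deterministic automaton for $L$ reaches between the factors of the term.

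**Theorem 4.7 ([9]).** *A constraint whose equations have the form $t=\mathcal T(t')$ above is chain-free if and only if its normal form is orderable.*

**Corollary 4.8.** *RCP, applied to the normal form, is sound and complete for such chain-free constraints.*

*Proof of Theorem 4.7.* As all steps are available, a nonempty set $C$ is a core exactly when both sides of each equation in $C$ contain a variable that occurs at least twice in $C$. Use this description to define cores of the original equations too. By Lemma 4.5, two claims suffice.

*There is a cycle if and only if there is a core.* In a core, every occurrence has an edge to an occurrence in the core, so there is a cycle. Conversely, let $C$ be the set of equations that a cycle visits, and let $o\to p\to q$ be consecutive edges of the cycle. The first edge shows that the variable at $p$ occurs at least twice in $C$. The second shows the same for a variable on the side opposite $p$. So $C$ is a core.

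*The original equations contain a core if and only if the normal form does.* Each fresh variable has exactly two occurrences, and each of these is an entire side. So a core of the normal form contains either all of a triple or none of it. In a union of triples, the fresh variables occur twice, and the other variables occur exactly as in the corresponding original equations. Such a union is therefore a core exactly when those equations form one. ∎

## 5 A Lower Bound

Hague et al. show that completeness fails in general, even with two further rules. Their example is

$$xyxy=yxyx\ \land\ x\in a^+\ \land\ y\in a^*ba^*. \tag{2}$$

It is unsatisfiable, because the first $b$ comes later on the left than on the right.

We use the rules in the form for which the bound is proved in [9, Section 5 and Appendix B]. A sequent consists of a word equation $g(x,y)=h(x,y)$ and regular constraints on $x$ and $y$. Besides Close and Intersect, there are three rules.

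- **Propagation**, a forward step followed by a backward step. Given $x\in L_x$ and $y\in L_y$, form the concatenation of languages $K=g(L_x,L_y)$. Write $h^{-1}(K)$ as a finite union of products of regular languages, and branch on the products. The roles of $g$ and $h$ may be exchanged.
- **Cut.** Branch on whether a variable belongs to a chosen regular language.
- **Nielsen.** If the two sides begin with $x$ and $y$, branch on the substitutions $x\mapsto y$, $x\mapsto yx$ and $y\mapsto xy$. Cancel the common first variable and update the regular constraints, possibly with further branching. There is a mirror-image rule for the last variables.

About the update in Nielsen's rule we assume only the following, as does [9]. If $(x,y)=(p,pq)$ fits the parent, then $(p,q)$ fits some child for $y\mapsto xy$. The same holds in mirror image.

**Theorem 5.1 ([9, Corollary 5.2]).** *These rules give no closed proof tree for (2).*

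*Proof.* Suppose that there is one. It mentions finitely many regular languages, counting the languages $K$. The intersection $\sim$ of their syntactic congruences has finite index, and each of the languages is a union of $\sim$-classes. Every element of a finite monoid has an idempotent power, so there is $w\in a^+$ with $ww\sim w$.

Call a sequent *good* if $(x,y)=(w,wbw)$ fits it and its equation is

$$xyx^ky=yx^kyx\qquad\text{for some }k\ge1 .$$

The root is good, and Close does not apply to a good sequent. We show that every other rule gives a good sequent a good child, which is impossible in a closed tree. For Intersect and Cut this is immediate.

For Propagation, the values of $g$ and $h$ at $(w,wbw)$ are both congruent to $wbwbw$. The value of $g$ lies in $K$, so the value of $h$ does too. Hence $(w,wbw)$ lies in one of the products.

For Nielsen, $(w,wwbw)$ fits the parent, because $wwbw\sim wbw$. So $(w,wbw)$ fits a child for $y\mapsto xy$. The equation of that child is $xyx^{k+1}y=yx^{k+1}yx$. For the mirror-image rule, use $(w,wbww)$ and $y\mapsto yx$, which gives the same equation. ∎

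## 6 Related Work

**Theoretical Foundations.** The pattern of propagating in one order and choosing values in the opposite order is classical. It underlies Freuder's backtrack-free search [8], the directional consistency of Dechter and Pearl [7], and Yannakakis's algorithm for acyclic joins [14]. Correcting a full assignment in reverse order is also how solutions are recovered after clause elimination in SAT solving [11]. Our proof of Theorem 4.2 applies this pattern to one branch of a proof tree. The idempotent power in Section 5 is a standard tool. In the language of [13], the pair $(a^\omega,a^\omega ba^\omega)$ is a profinite solution of (2).

**String Solvers.** The closest work is [9]. The orderable fragment and the statements of all three theorems are due to its authors. So is the insight that a variable with a single occurrence lets one dispose of its equation. Their proof also ends by passing satisfiability from an open leaf to the root, but does so through the reduced formulas that their invariants maintain. They define a notion of fair search, while their completeness theorem concerns the computed flow sequence. The completeness claim for OSTRICH2 likewise assumes a suitable order of rules [10, Section 5].

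The one-directional cases appear in [5, 6] and [12]. For word equations, Blahoudek et al. [3] obtain a solution from nonempty languages that simultaneously satisfy all inclusions of an *inclusion graph*. Their result covers cyclic systems as well. They build the graph by peeling nodes off the splitting graph, an idea close to Lemma 4.5 and Theorem 4.7. Our proof of Theorem 4.2 needs no graph and no stability condition, because it uses each propagation only at the place where it was performed.

## 7 Conclusion and Future Work

On orderable constraints, soundness and completeness of RCP come from the two inclusions of one identity. The products chosen by a rule cover the set (1), so a solution passes from a sequent to a child. They also lie inside (1), so an assignment can be corrected on the way back, and triangularity keeps the corrections from interfering. We have not treated length constraints. They can tie a source to other variables, so an extension to them would need corrections that preserve the relevant lengths.
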